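\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\OT}{OT}
\newcommand{\vMF}{\mathrm{vMF}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The Price of an Unknown Axis in Spherical Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probability measure on the sphere $S^d$ that is rotationally symmetric about a known axis can be estimated in optimal transport distance at the rate $n^{-1/2}$, just as a measure on the circle. We determine how far this extends to an unknown axis. For the geodesic cost the minimax risk remains of order $n^{-1/2}$, with universal constants and without any regularity or identifiability assumption. For the $p$-th power of the geodesic cost, the unknown axis adds the term $\min(n,d)^{(1-p)/2}n^{-1/2}$ to the minimax rate. Hence the known-axis rate is retained uniformly in the dimension if and only if $p\geq1$. The known-axis constant is not retained at $p=1$. The risk scaled by $\sqrt n$ tends to $\sqrt{\pi/2}\approx1.253$ for a known axis, whereas for an unknown axis its lower limit as $n,d\to\infty$ is at least a constant $\kappa>1.339$, given by a one-dimensional variational problem. If $d/n\to\infty$, the limit equals $\kappa$. The lower bounds come from mixtures of von Mises--Fisher distributions.
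\end{abstract}

\section{Introduction}

Optimal transport (OT), which goes back to Monge and Kantorovich \cite{Villani}, compares probability measures through the geometry of the space they live on. This makes it a natural tool for directional data \cite{MardiaJupp}. Let $S^d\subset\R^{d+1}$ be the unit sphere with geodesic distance $\rho(x,y)=\arccos(x\cdot y)$. For $p>0$ and probability measures $\mu,\nu$ on $S^d$ we set
\[
\OT_p(\mu,\nu):=\inf_\gamma\int\rho(x,y)^p\,d\gamma(x,y),
\]
where $\gamma$ runs through the couplings of $\mu$ and $\nu$. We use the same symbol for measures on $[0,\pi]$ and the cost $|s-t|^p$.

Let $\hat\mu_n$ be the empirical measure of an i.i.d.\ sample $X_1,\dots,X_n\sim\mu$. Hundrieser, Klatt and Munk \cite{HKM} proved that on the circle $\sqrt n\,\OT_1(\hat\mu_n,\mu)$ has a limit law for every $\mu$. In their final section they indicate an extension to rotationally symmetric measures on $S^d$, $d\geq2$. For an axis $\eta\in S^d$ and a probability measure $P$ on $[0,\pi]$, denote by $\mu_{\eta,P}$ the law of
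\begin{equation}\label{eq:model}
X=\cos(r)\,\eta+\sin(r)\,\omega,
\end{equation}
where $r\sim P$ and $\omega$ is independent of $r$ and uniform on the unit sphere of $\eta^\perp$. In terms of distribution functions, their formula reads
\begin{equation}\label{eq:known}
\OT_1(\mu_{\eta,P},\mu_{\eta,Q})=\OT_1(P,Q)=\int_0^\pi|F_P(t)-F_Q(t)|\,dt.
\end{equation}
If $\eta$ is known, one observes the empirical measure $P_n$ of the angles $r_i=\rho(X_i,\eta)$. The estimator $\mu_{\eta,P_n}$ then has an error of order $n^{-1/2}$ for every $P$ and in every dimension. The case of an unknown axis is left open in \cite{HKM}, as is the study of powers $p\neq1$.

We ask how much of this assumption-free behaviour can be retained by any estimator when the axis is unknown. Write $\Sym_\eta$ for the set of all $\mu_{\eta,P}$, let $\Sym:=\bigcup_\eta\Sym_\eta$, and consider the minimax risks
\[
R_p^\circ(n,d):=\inf_{\tilde\mu_n}\sup_{\mu\in\Sym_\eta}\E\,\OT_p(\tilde\mu_n,\mu),\qquad
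R_p(n,d):=\inf_{\tilde\mu_n}\sup_{\mu\in\Sym}\E\,\OT_p(\tilde\mu_n,\mu).
\]
The estimators $\tilde\mu_n$ take values in the probability measures on $S^d$ and need not be symmetric. The class $\Sym$ contains singular measures, measures with vanishing mean, and measures arbitrarily close to the uniform one. In particular, the axis itself cannot be estimated uniformly consistently.

We show in Theorem \ref{thm:rates} that for all $p>0$, $n\geq1$ and $d\geq2$
\begin{equation}\label{eq:rates}
R_p^\circ(n,d)\asymp a_p(n),\qquad R_p(n,d)\asymp a_p(n)+\frac{\min(n,d)^{(1-p)/2}}{\sqrt n},
\end{equation}
with constants depending only on $p$, where
\[
a_p(n):=\begin{cases}n^{-p}&\text{if }p<1/2,\\ n^{-1/2}\log(en)&\text{if }p=1/2,\\ n^{-1/2}&\text{if }p>1/2.\end{cases}
\]
Thus the geodesic cost of \cite{HKM} lies exactly on the boundary. For $p\geq1$ an unknown axis costs a bounded factor, and for every $p<1$ it costs an unbounded one.

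On the boundary a price appears in the constant. For a probability measure $P$ on $[0,\pi]$ put
\[
J(P):=\sqrt{\tfrac2\pi}\int_0^\pi\!\sqrt{F_P(1-F_P)}\,dt,\quad A(P):=\int|\cos t|\,dP(t),\quad B(P):=\int\cot^2t\,dP(t),
\]
and, with $0/0:=0$,
\begin{equation}\label{eq:kappa}
\kappa:=\sup\Big\{J(P)+\frac{A(P)}{\sqrt{B(P)}}\;:\;P\text{ has finite support in }(0,\pi)\Big\}.
\end{equation}
The first summand accounts for transport along the meridians and the second for the rotation of the axis. While $\sqrt n\,R_1^\circ(n,d)\to\sqrt{\pi/2}\approx1.253$, we prove in Theorem \ref{thm:lower} and Example \ref{ex:two} that
\begin{equation}\label{eq:constant}
\liminf_{n,d\to\infty}\sqrt n\,R_1(n,d)\geq\kappa>1.339,
\end{equation}
whatever the relative growth of $n$ and $d$. If $d/n\to\infty$, then $\kappa$ is the exact limit (Theorem \ref{thm:constant}).

The closest earlier work treats either a known symmetry or unknown projections. Chen et al.\ \cite{Chen} and Tahmasebi and Jegelka \cite{TJ} obtain Wasserstein rates for measures invariant under a known group. In the spiked transport model of Niles-Weed and Rigollet \cite{NWR}, two measures that satisfy a transport inequality differ along a common unknown subspace. Their upper and lower bounds for estimating the distance contain terms proportional to $\sqrt{d\log n/n}$ and $\sqrt{d/n}$, respectively. Boedihardjo \cite{Boe} bounds the Wasserstein error of the empirical measure uniformly over projections, with no dependence on the dimension. For bounded support his bound is of order $n^{-1/2}$ for one-dimensional projections and $n^{-1/2}\log n$ for two-dimensional ones.

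These results do not give \eqref{eq:rates}, even for $p=1$ and fixed $d$. An estimator and the true measure have different axes, so \eqref{eq:known} does not apply and the transport problem between them is two-dimensional. In two dimensions the empirical measure does lose a logarithmic factor \cite{AKT}. We avoid this loss by showing that, at frequency $L$, pairs of symmetric measures are separated by a class of sets of Vapnik--Chervonenkis (VC) dimension $O(L)$ instead of $L^2$. Our estimator is a multiscale version of the minimum distance estimator of Yatracos \cite{Yat}. As in \cite{MS}, a candidate is examined only with test functions attached to it, and this yields the sharp dependence on $d$.

Section \ref{sec:upper} constructs this estimator and bounds its risk. Section \ref{sec:lower} contains the lower bounds caused by the unknown axis. In Section \ref{sec:minimax} we complete the proof of \eqref{eq:rates} and show that $\kappa$ is attained. Section \ref{sec:discussion} lists what remains open.

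Throughout, $d\geq2$ and $m:=\min(n,d)$. Positive constants $c,C$ depend at most on $p$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\section{Spherical Optimal Transport: Reduction to Two Dimensions and Minimum Distance Estimation}\label{sec:upper}

In this section $0<p\leq1$, so that $\OT_p$ is a metric. For orthonormal $\eta,b\in\R^{d+1}$ define
\[
\Pi_{\eta,b}\colon S^d\to S^2,\qquad x\mapsto\Big(x\cdot\eta,\;x\cdot b,\;\sqrt{1-(x\cdot\eta)^2-(x\cdot b)^2}\Big).
\]
We call a function on $S^2$ \emph{even} if it is invariant under $y_3\mapsto-y_3$. Given the frame $(\eta,b)$, let $\bar\mu$ be the image of $\mu$ under $\Pi_{\eta,b}$, symmetrized under this reflection. Let $\FF$ be the class of even functions with $|f(y)-f(z)|\leq\rho(y,z)^p$. The group of rotations about the third coordinate axis is denoted by $SO(2)$.

A measure $\mu\in\Sym$ whose axis lies in the plane spanned by $\eta,b$ is the law of $Y_1\eta+Y_2b+Y_3\zeta$. Here $Y\sim\bar\mu$, and $\zeta$ is independent of $Y$ and uniform on the unit sphere of $\{\eta,b\}^\perp$. For two such measures, every coupling of $\bar\mu$ and $\bar\nu$ lifts to a coupling of the same cost by using a common $\zeta$. Kantorovich duality therefore gives
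\begin{equation}\label{eq:reduction}
\OT_p(\mu,\nu)\leq\sup_{f\in\FF}\int f\,d(\bar\mu-\bar\nu).
\end{equation}

We split $f$ into frequencies. Let $\sigma$ be the uniform probability measure on $S^2$, and for $L\in\mathbb N$ consider the Jackson kernel
\[
k_L(y,z):=c_L\left(\frac{\sin(L\rho(y,z)/2)}{\sin(\rho(y,z)/2)}\right)^4,\qquad\int k_L(y,z)\,d\sigma(z)=1.
\]
It is a polynomial in $y\cdot z$ of degree at most $2L$. For a signed measure $\tau$ put $K_L\tau:=\int k_L(\cdot,z)\,d\tau(z)$, and for a function put $K_Lf:=K_L(f\sigma)$. Being zonal convolutions, these operators are self-adjoint and commute with each other and with all isometries. We need three further facts.
\begin{itemize}
\item[(K1)] $\|f-K_Lf\|_\infty\leq CL^{-p}$ for $f\in\FF$. Indeed, $c_L\leq CL^{-2}$, so $\int\rho\,k_L\,d\sigma\leq CL^{-2}\int_0^\pi\min(L,1/t)^4t^2dt\leq C/L$, and Jensen's inequality applies.
\item[(K2)] $K_L\FF\subset\FF$, because $y$ is mapped to $z$ by a rotation that moves no point farther than $\rho(y,z)$.
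\item[(K3)] If $|f|\leq1$, then $K_Lf$ is $2L$-Lipschitz, by Bernstein's inequality on great circles.
\end{itemize}

Let $V_L$ be the linear span of the functions $K_L\bar\mu_{\eta,P}$, formed in the frame $(\eta,b)$, as $P$ varies. It consists of even polynomials and does not depend on the frame. Moreover,
\begin{equation}\label{eq:dim}
\dim V_L\leq2L+1.
\end{equation}
To see this, note that the even part of $k_L(y,\cdot)$ is a polynomial of degree at most $2L$ in $(z_1,z_2)$. Insert $(z_1,z_2)=(\cos r,\sin(r)\,\omega\cdot b)$ and average over $\omega$. The odd moments of $\omega\cdot b$ vanish, so the result is a polynomial of degree at most $2L$ in $\cos r$. Hence $K_L\bar\mu_{\eta,P}$ is a linear function of $2L+1$ moments of $P$.

The test functions at frequency $L$ are
\[
\HH_L:=\{K_L\mathbf 1_H:H\in\CC_L\},\quad
\CC_L:=\big\{\{g\circ U>g'\circ U'\}:g,g'\in V_L,\ U,U'\in SO(2)\big\}.
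\]
We write $N(\varepsilon,\cdot,\cdot)$ for covering numbers.

\begin{lemma}\label{lem:vc}
For every probability measure $Q$ on $S^2$ and $0<\varepsilon\leq1$,
\[
\log N(\varepsilon,\HH_L,L^2(Q))\leq CL\log(2/\varepsilon).
\]
\end{lemma}

\begin{proof}
We first show that $\CC_L$ has VC dimension at most $CL$. Fix $y_1,\dots,y_N\in S^2$ and a basis $(g_j)$ of $V_L$, and set $k:=2\dim V_L\leq6L$. Let $M(U,U')$ be the $(N+k)\times k$ matrix whose $i$-th row lists the numbers $g_j(Uy_i)$ and $g_j(U'y_i)$ for $i\leq N$, and whose last $k$ rows form the identity matrix. The traces of $\CC_L$ on the given points are the sets $\{i\leq N:(M(U,U')v)_i>0\}$ with $v\in\R^k$.

Put $s:=\binom{N+k}{k}$. For fixed $U,U'$ there are at most $\sum_{j\leq k}\binom Nj\leq s$ traces, by Sauer's lemma. For a matrix of full column rank, the signs of the maximal minors determine the set of sign vectors in the column space. This is the fact that the chirotope of a vector configuration determines its covectors \cite[Chapters 1 and 3]{OM}. Each of the $s$ maximal minors is a polynomial of degree at most $2Lk$ in four variables, namely the sines and cosines of the two rotation angles. By \cite{PR}, such a family of polynomials has at most $(CLks)^4$ sign patterns in $\{-,0,+\}^s$. If the points are shattered, then
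\[
2^N\leq(CLk)^4s^5\leq CL^8\Big(\frac{e(N+6L)}{6L}\Big)^{30L},
\]
which forces $N\leq CL$.

By \cite[Theorem 2.6.4]{VW}, the asserted entropy bound holds for the indicators of $\CC_L$ under every probability measure. It passes to $\HH_L$ because $\int(K_Lf)^2dQ\leq\int f^2\,K_LQ\,d\sigma$, and $K_LQ$ is a probability density.
\end{proof}

Set $L_j:=2^j\lceil\sqrt m\rceil$ for $j\geq0$ and $\GG:=K_{L_0}\FF$. For a signed measure $\tau$ on $S^d$ of total mass zero define
\[
\|\tau\|_{\eta,\HH}:=\sup_{b\perp\eta,\,|b|=1}\;\sup_{h\in\HH}\Big|\int h\circ\Pi_{\eta,b}\,d\tau\Big|,\qquad
\Delta_\eta(\tau):=\|\tau\|_{\eta,\GG}+\sum_{j\geq0}L_j^{-p}\|\tau\|_{\eta,\HH_{L_j}}.
\]
The next inequality takes the place of \eqref{eq:known} when the axes differ.

\begin{lemma}\label{lem:compare}
For $\mu\in\Sym_\eta$, $\nu\in\Sym_{\eta'}$ and every probability measure $\xi$ on $S^d$,
\[
\OT_p(\mu,\nu)\leq C\big(\Delta_\eta(\mu-\xi)+\Delta_{\eta'}(\nu-\xi)\big).
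\]
\end{lemma}

\begin{proof}
Choose equally oriented orthonormal bases $(\eta,b)$ and $(\eta',b')$ of a plane containing both axes. Let $\tau:=\bar\mu-\bar\nu$ in the frame $(\eta,b)$. For $f\in\FF$ we have $K_{L_j}f\to f$ uniformly, and
\[
K_{2L}f-K_Lf=K_{2L}(f-K_Lf)-K_L(f-K_{2L}f).
\]
By \eqref{eq:reduction} and (K1), telescoping gives
\[
\OT_p(\mu,\nu)\leq\sup_{h\in\GG}\int h\,d\tau+C\sum_{j\geq0}L_j^{-p}\|K_{L_j}\tau\|_{L^1(\sigma)}.
\]
Since $\Pi_{\eta',b'}=U\Pi_{\eta,b}$ for some $U\in SO(2)$, the set $H=\{K_L\tau>0\}$ belongs to $\CC_L$. As $\tau$ has mass zero, $\|K_L\tau\|_{L^1(\sigma)}=2\int K_L\mathbf 1_H\,d\tau$. Finally, each of the classes $\HH=\GG$ and $\HH=\HH_L$ consists of even functions and is invariant under $SO(2)$. For $h\in\HH$ it follows that
\[
\int h\,d\tau=\int h\circ\Pi_{\eta,b}\,d(\mu-\nu)\leq\|\mu-\xi\|_{\eta,\HH}+\|\nu-\xi\|_{\eta',\HH}.\qedhere
\]
\end{proof}

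We define the minimum distance estimator by
\begin{equation}\label{eq:estimator}
\tilde\mu_n:=\mu_{\tilde\eta,\tilde P},\qquad(\tilde\eta,\tilde P)\in\operatorname*{arg\,min}_{(\eta,P)}\Delta_\eta(\mu_{\eta,P}-\hat\mu_n).
\end{equation}
Each class of test functions is equicontinuous and the series converges uniformly. The criterion is thus jointly continuous in the data and in $(\eta,P)$, which ranges over a compact set. Hence a measurable minimizer exists.

Two elementary bounds enter the analysis. The first is the dyadic bound on the interval, which goes back to Dudley \cite{Dudley}. Approximate a $p$-H\"older function by step functions on the partitions $\mathcal I_j$ of $[0,\pi]$ into $2^j$ equal intervals. With the Cauchy--Schwarz inequality this gives
\begin{equation}\label{eq:oneD}
\begin{aligned}
\E\,\OT_p(P_n,P)&\leq C\sum_{j\geq0}2^{-jp}\sum_{I\in\mathcal I_j}\E|P_n(I)-P(I)|\\
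&\leq C\sum_{j\geq0}2^{-jp}\min\big(1,\sqrt{2^j/n}\big)\leq Ca_p(n).
\end{aligned}
\end{equation}
The second states that for $u,v\in[-1,1]^k$, with $\arccos$ applied to each coordinate,
\begin{equation}\label{eq:arccos}
|\arccos u-\arccos v|^2\leq\pi^2\,|u-v|\,(|u|+|v|).
\end{equation}
By Cauchy--Schwarz it suffices to take $k=1$. If $|u|,|v|\leq1/2$, the left side is at most $\frac43|u-v|^2$. Otherwise use $|\cos s-\cos t|\geq1-\cos(s-t)\geq2(s-t)^2/\pi^2$ for $s,t\in[0,\pi]$.

\begin{theorem}\label{thm:upper}
Let $0<p\leq1$. For all $n\geq1$, $d\geq2$ and $\mu\in\Sym$, the estimator \eqref{eq:estimator} satisfies
\[
\E\,\OT_p(\tilde\mu_n,\mu)\leq C\big(a_p(n)+m^{(1-p)/2}n^{-1/2}\big).
\]
\end{theorem}

\begin{proof}
Let $\mu=\mu_{\eta,P}$. Lemma \ref{lem:compare} with $\xi=\hat\mu_n$ and the definition of $\tilde\mu_n$ give $\OT_p(\tilde\mu_n,\mu)\leq C\Delta_\eta(\mu-\hat\mu_n)$. This involves only frames that contain the true axis.

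Represent $X_i$ by $(r_i,\omega_i)$ as in \eqref{eq:model}. Write $\|\cdot\|_n$ both for $n^{-1/2}|\cdot|$ on $\R^n$ and for the norm of $L^2(\hat\mu_n)$. We use symmetrization and Dudley's entropy bound \cite[Sections 2.2 and 2.3]{VW} in the following form. If a class $\mathcal U$ satisfies $\sup_{f\in\mathcal U}\|f\|_n\leq D$, where $D$ may be random, then
\begin{equation}\label{eq:dudley}
\E\sup_{f\in\mathcal U}\Big|\int f\,d(\hat\mu_n-\mu)\Big|\leq\frac C{\sqrt n}\,\E\Big[D\int_0^1\sqrt{1+\log N(\varepsilon D,\mathcal U,\|\cdot\|_n)}\,d\varepsilon\Big].
\end{equation}

\emph{Step 1: covering the frames.} Let $\Lambda^2:=\|n^{-1}\sum_i\omega_i\omega_i^\top\|$. The vectors $\sqrt d\,\omega_i$ are isotropic in $\eta^\perp$ and sub-Gaussian with a universal constant. By \cite[Theorem 5.39]{Ver}, $\sqrt{nd}\,\Lambda\leq\sqrt n+C\sqrt d+t$ with probability at least $1-2e^{-ct^2}$. Therefore $\E\Lambda^2\leq C/m$.

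For a unit vector $b\perp\eta$ put $z_b:=(\omega_i\cdot b)_{i\leq n}$ and $\varphi_b:=\arccos z_b$. Then
\[
\Pi_{\eta,b}(X_i)=y(r_i,\varphi_{b,i}),\qquad y(r,\varphi):=(\cos r,\sin r\cos\varphi,\sin r\sin\varphi),
\]
and $y$ is $1$-Lipschitz in each argument. The vectors $z_b$ lie in a subspace of dimension at most $m$ and satisfy $\|z_b\|_n\leq\Lambda$. For $0<\delta\leq1$, the volume bound provides a net of at most $(3/\delta)^m$ unit vectors $b'\perp\eta$ such that every $b$ has a neighbour $b'$ with $\|z_b-z_{b'}\|_n\leq\delta\Lambda$. By \eqref{eq:arccos},
\begin{equation}\label{eq:net}
\|\varphi_b-\varphi_{b'}\|_n\leq\pi\Lambda\sqrt{2\delta},\qquad\|\varphi_b-\pi/2\|_n\leq\pi\Lambda.
\end{equation}

\emph{Step 2: high frequencies.} Let $\mathcal U$ consist of all $h\circ\Pi_{\eta,b}$ with $h\in\HH_L$. Choose $\delta=\min(1,\varepsilon^2/(32\pi^2L^2\Lambda^2))$. By (K3) and \eqref{eq:net}, replacing $b$ by $b'$ changes such a function by at most $\varepsilon/2$ in $\|\cdot\|_n$. Applying Lemma \ref{lem:vc} for each $b'$, we find
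\[
\log N(\varepsilon,\mathcal U,\|\cdot\|_n)\leq CL\log(4/\varepsilon)+m\log(3+CL^2\Lambda^2/\varepsilon^2).
\]
Use \eqref{eq:dudley} with $D=1$, Jensen's inequality, and $\E[L_j^2\Lambda^2]\leq C4^j$. Since the functions take values in $[0,1]$, this yields
\[
\E\|\mu-\hat\mu_n\|_{\eta,\HH_{L_j}}\leq C\min\big(1,\sqrt{L_j/n}\big)+C\sqrt{m(j+1)/n}.
\]
After multiplication by $L_j^{-p}$, the first terms sum to at most $Ca_p(n)$ and the second terms to at most $Cm^{(1-p)/2}n^{-1/2}$.

\emph{Step 3: low frequencies.} For $h\in\GG$ write
\[
h\circ\Pi_{\eta,b}(x)=h\big(y(\rho(x,\eta),\pi/2)\big)+h_b(x).
\]
By (K2) the first summand is a $p$-H\"older function of $\rho(x,\eta)$ with constant one. It contributes at most $Ca_p(n)$, by \eqref{eq:oneD}. For the remainder put $D:=(\pi\Lambda)^p$. From (K2), \eqref{eq:net} and Jensen's inequality,
\[
\|h_b\|_n\leq D,\qquad\|h_b-h_{b'}\|_n\leq D(2\delta)^{p/2}.
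\]
For fixed $b'$ the map $h\mapsto h_{b'}$ is linear, and $\GG$ lies in a space of spherical polynomials of dimension $(2L_0+1)^2\leq Cm$. The volume bound thus shows that the class of all $h_b$ has entropy at most $Cm\log(2/\varepsilon)$ at radius $\varepsilon D$. By \eqref{eq:dudley} it contributes at most
\[
C\sqrt{m/n}\;\E\Lambda^p\leq Cm^{(1-p)/2}n^{-1/2}.\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now construct a model in which both the angular distribution and the axis are hard to learn, and in which the two errors add up.

\subsection{Reflection of von Mises--Fisher Mixtures}

For $y\in\R^{d+1}$ let $\vMF(y)$ be the von Mises--Fisher distribution, whose density on $S^d$ is proportional to $e^{x\cdot y}$. If $X\sim\vMF(d\lambda\eta)$ with $\lambda\in\R$, then $T=X\cdot\eta$ has density proportional to $e^{d\lambda t}(1-t^2)^{d/2-1}$. With $W(t):=\lambda(1-t^2)-t$, integration by parts gives
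\[
d\,\E[W(T)g(T)]=-\E[(1-T^2)g'(T)].
\]
The choice $g=1$ shows $|\lambda|\,\E[1-T^2]\leq1$. The choice $g=W$ then shows
\begin{equation}\label{eq:stein}
\E\big(\lambda(1-T^2)-T\big)^2=\frac1d\,\E\big[(1-T^2)(1+2\lambda T)\big]\leq\frac3d.
\end{equation}
As $d\to\infty$, this has two consequences.
\begin{itemize}
\item[(V1)] If $\lambda=\cos t/\sin^2t$ for a fixed $t\in(0,\pi)$, then $T\to\cos t$ in probability, because $\cos t$ is the only zero of $W$ in $[-1,1]$.
\item[(V2)] If also $\lambda\to\infty$, then $\lambda\,\rho(X,\eta)^2\to1$ in probability. Indeed, $\E[1-T^2]\to0$ and $\Prb(T\leq-1/2)\leq e^{-d\lambda}$. So $T\to1$, and \eqref{eq:stein} gives $\lambda(1-T^2)\to1$.
\end{itemize}

Fix $0<t_1<\dots<t_N<\pi$, not all equal to $\pi/2$. For a probability vector $q\in\R^N$ define
\[
\nu_{\eta,q}:=\sum_{\ell=1}^Nq_\ell\,\vMF(d\lambda_\ell\eta)\in\Sym_\eta,\qquad\lambda_\ell:=\frac{\cos t_\ell}{\sin^2t_\ell},\qquad P_q:=\sum_{\ell=1}^Nq_\ell\delta_{t_\ell}.
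\]
Let $\mathcal Q$ be a closed ball in the relative interior of the simplex, which is a single point if $N=1$.

\begin{lemma}\label{lem:reflect}
There are random pairs $(\eta,q)$ and $(\eta^*,q^*)$, each uniform on $S^d\times\mathcal Q$, such that for $0<p\leq1$
\begin{equation}\label{eq:twopoint}
2R_p(n,d)\geq\E\,\OT_p(\nu_{\eta,q},\nu_{\eta^*,q^*}),
\end{equation}
and such that, as $n,d\to\infty$,
\begin{equation}\label{eq:joint}
\big(q,\ \sqrt n\,\rho(\eta,\eta^*),\ \sqrt n(q^*-q)\big)\xrightarrow{\ \mathcal D\ }\big(q,\ 2B(P_q)^{-1/2},\ 2Z\big).
\end{equation}
Here $Z$ is, given $q$, centered Gaussian with covariance $\operatorname{diag}(q)-qq^\top$.
\end{lemma}

\begin{proof}
Draw $(\eta,q)$ uniformly and sample $X_1,\dots,X_n$ from $\nu_{\eta,q}$. Include in the data the labels $\ell_i$ of the mixture components. Given the data, $\eta$ and $q$ are independent. The posterior of $q$ is that of the multinomial model for the labels. The posterior of $\eta$ is $\vMF(dY)$ with $Y:=\sum_i\lambda_{\ell_i}X_i$, by the classical conjugacy of this family \cite{MEA}.

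Let $\eta^*$ be the reflection of $\eta$ in the line through $Y$. It has the same posterior law as $\eta$. Let $\hat q$ be the vector of label frequencies. By the Bernstein--von Mises theorem \cite[Theorem 10.1]{vdV}, the posterior of $q$ is within total variation distance $o_\Prb(1)$ of a Gaussian law centered at $\hat q$. The same then holds for the posterior law of $2\hat q-q$, with the same Gaussian law. A maximal coupling provides $q^*$ with the same posterior law as $q$ and with $\Prb(q^*=2\hat q-q)\to1$. We take $(q,q^*)$ independent of $\eta$ given the data.

The pairs $(\eta,q)$ and $(\eta^*,q^*)$ now have the same joint law with the data. Every estimator thus has the same expected loss for $\nu_{\eta,q}$ as for $\nu_{\eta^*,q^*}$. The triangle inequality gives \eqref{eq:twopoint}.

Given $(\eta,q)$, the vector $Y/n$ is an average of $n$ i.i.d.\ vectors of norm at most $\max_\ell|\lambda_\ell|$. By (V1) their mean is $(B(P_q)+o(1))\eta$. Hence $|Y|/n-B(P_q)\to0$ in probability, and $B(P_q)$ is bounded away from zero on $\mathcal Q$. Applying (V2) to the posterior, we obtain $nB(P_q)\,\rho(\eta,Y/|Y|)^2\to1$ in probability. Reflection doubles this small angle. Finally, $q^*-q=2(\hat q-q)$ with probability tending to one, so the multinomial central limit theorem gives \eqref{eq:joint}.
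\end{proof}

\subsection{Lower Bounds for Geodesic and Concave Costs}

\begin{theorem}\label{thm:lower}
Let $n,d\to\infty$ at arbitrary relative rates. Then
\[
\liminf\sqrt n\,R_1(n,d)\geq\kappa,
\]
and for every $0<p<1$,
\[
\liminf\sqrt n\,m^{(p-1)/2}R_p(n,d)>0.
\]
\end{theorem}

\begin{proof}
For given $d$, the distance in \eqref{eq:twopoint} depends only on $q$, $q^*$ and $\alpha:=\rho(\eta,\eta^*)$. By Skorokhod's representation and Fatou's lemma, it suffices to bound it from below along deterministic sequences with
\[
q\to q^0,\qquad\sqrt n\,\alpha\to2B(P_{q^0})^{-1/2},\qquad\sqrt n(q^*-q)\to2z.
\]
Choose coordinates with $\eta=e_1$ and $\eta^*=O_\alpha e_1$, where $O_\alpha$ is the rotation by $\alpha$ in the $(x_1,x_2)$-plane. Under $M_\ell:=\vMF(d\lambda_\ell e_1)$ and given $x_1$, the coordinate $x_2$ is symmetric with second moment at most $1/d$. By (V1), $(x_1,x_2)\to(\cos t_\ell,0)$ in probability.

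\emph{The case $p=1$.} Let $g$ be a smooth function on $[0,\pi]$ with $|g'|\leq1$ that is constant near each of the points $0,t_1,\dots,t_N,\pi$. Choose a smooth $\psi$ that vanishes near $0$ and $\pi$ and satisfies
\[
|\psi|\leq1,\qquad\psi g'=0,\qquad\psi(t_\ell)=\operatorname{sign}(\cos t_\ell).
\]
For $\varepsilon>0$ consider
\[
f(x):=g(\rho(x,e_1))+\varepsilon\,\psi(\rho(x,e_1))\sin(x_2/\varepsilon).
\]
Since $|g'|+|\psi|\leq1$, the Lipschitz constant of $f$ is at most $1+\varepsilon\|\psi'\|_\infty$. Furthermore, $f$ is a smooth function of $(x_1,x_2)$ on the closed unit disc that does not depend on $d$. So, uniformly,
\[
f\circ O_\alpha-f=\alpha(x_1\partial_2f-x_2\partial_1f)+O(\alpha^2).
\]
It follows that
\begin{align*}
\sqrt n\int f\,d(\nu_{\eta^*,q^*}-\nu_{\eta,q})
&=\sum_\ell\sqrt n(q_\ell^*-q_\ell)\int f\,dM_\ell+\sum_\ell q^*_\ell\sqrt n\int(f\circ O_\alpha-f)\,dM_\ell\\
&\to2\sum_\ell z_\ell\,g(t_\ell)+\frac{2A(P_{q^0})}{\sqrt{B(P_{q^0})}}.
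\end{align*}
Let $\varepsilon\to0$, sum by parts using $\sum_\ell z_\ell=0$, and take the supremum over $g$. This gives
\[
\liminf\frac{\sqrt n}2\,\OT_1(\nu_{\eta,q},\nu_{\eta^*,q^*})\geq\sum_{\ell<N}(t_{\ell+1}-t_\ell)\,|z_1+\dots+z_\ell|+\frac{A(P_{q^0})}{\sqrt{B(P_{q^0})}}.
\]
Given $q$, the sum $Z_1+\dots+Z_\ell$ is centered Gaussian with variance $F_{P_q}(t_\ell)(1-F_{P_q}(t_\ell))$. Lemma \ref{lem:reflect} therefore yields
\[
\liminf\sqrt n\,R_1(n,d)\geq\E\Big[J(P_q)+A(P_q)/\sqrt{B(P_q)}\Big].
\]
Shrink $\mathcal Q$ to a point and take the supremum over all support points and weights. The only measure in \eqref{eq:kappa} not covered is $\delta_{\pi/2}$, which has the value zero. This proves the first assertion.

\emph{The case $p<1$.} Take $N=1$ and $t_1=\pi/4$, so that $\sqrt n\,\alpha\to2$. Put $s:=2/\sqrt m$ and $f(x):=s^p\sin(x_2/s)$. Then
\[
|f(x)-f(y)|\leq s^p\min(2,\rho(x,y)/s)\leq2\rho(x,y)^p.
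\]
Let $u:=\sin(\alpha)/s=(1+o(1))\sqrt{m/n}\leq1+o(1)$. By the symmetry of $x_2$ we have $\int f\,dM_1=0$ and
\[
\int f\circ O_\alpha\,dM_1=s^p\,\E\Big[\sin(ux_1)\,\E\big[\cos(x_2\cos(\alpha)/s)\,\big|\,x_1\big]\Big].
\]
The inner expectation lies in $[7/8,1]$, since $ds^2\geq4$. Moreover, $x_1\to1/\sqrt2$ in probability, and $\sin(u/\sqrt2)\geq0.6\,u$ for $0\leq u\leq1.1$. The right side is thus eventually at least $s^pu/2$. Hence the $\OT_p$ distance is eventually at least $s^pu/4\geq c\,m^{(1-p)/2}n^{-1/2}$, and \eqref{eq:twopoint} gives the second assertion.
\end{proof}

\begin{example}\label{ex:two}
Take $P=\frac12(\delta_t+\delta_{\pi-t})$ with $0<t<\pi/2$. It corresponds to a mixture of two von Mises--Fisher distributions with antipodal modes. We have $J(P)=\sqrt{2/\pi}\,(\pi/2-t)$ and $A(P)/\sqrt{B(P)}=\sin t$. As $t\to0$ the sum tends to the known-axis constant $\sqrt{\pi/2}$. Moving the mass away from the poles decreases the first term with slope $\sqrt{2/\pi}<1$, but initially increases the second with slope one. The best choice is $\cos t=\sqrt{2/\pi}$, and so
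\[
\kappa\geq\sqrt{2/\pi}\,\arcsin\sqrt{2/\pi}+\sqrt{1-2/\pi}>1.339.
\]
In the other direction, $J\leq\sqrt{\pi/2}$ and $A\leq\sqrt B$ show $\kappa\leq\sqrt{\pi/2}+1$.
\end{example}

\section{Minimax Risk}\label{sec:minimax}

\subsection{Rates for All Sample Sizes and Dimensions}

It remains to supply the rate for a known axis. This is a one-dimensional problem, and the arguments are standard (compare the wavelet constructions in \cite{NWB}).

\begin{theorem}\label{thm:rates}
For every $p>0$ and all $n\geq1$, $d\geq2$,
\[
R_p^\circ(n,d)\asymp a_p(n),\qquad R_p(n,d)\asymp a_p(n)+\min(n,d)^{(1-p)/2}\,n^{-1/2},
\]
with constants depending only on $p$.
\end{theorem}

\begin{proof}
For $p\leq1$ the upper bounds follow from Theorem \ref{thm:upper} and from \eqref{eq:oneD}, since $\OT_p(\mu_{\eta,P_n},\mu_{\eta,P})\leq\OT_p(P_n,P)$. For $p>1$ use $\OT_p\leq\pi^{p-1}\OT_1$.

Next consider the two measures on $\{\eta,-\eta\}$ that give $\eta$ the masses $1/2$ and $1/2+1/(4\sqrt n)$. Their $\OT_p$ cost is $\pi^p/(4\sqrt n)$, and $\OT_p^{\min(1,1/p)}$ is a metric. Le Cam's two-point method \cite[Chapter 2]{Tsy} gives $R_p^\circ\geq cn^{-1/2}$ for all $p$.

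For $p\leq1/2$ let $\chi$ be a compactly supported orthonormal wavelet of class $C^1$ \cite{Dau}, and put $\chi_{jk}(t):=\chi(2^jt-k)$. Let $I$ be the set of pairs $(j,k)$ with $1\leq2^j\leq n$ for which $\chi_{jk}$ is supported in $[0,1]$. From some fixed level on, level $j$ contains $\asymp2^j$ such pairs. For signs $e=(e_{jk})$ let $P_e$ have the density
\[
1+c_0\sum_Ie_{jk}\sqrt{2^j/n}\,\chi_{jk}\quad\text{on }[0,1].
\]
For small $c_0$ this density is at least $1/2$, and changing one sign produces a chi-square divergence of at most $8c_0^2/n$. Every function $\sum_I\pm2^{-jp}\chi_{jk}$ is $p$-H\"older with constant $C$, because $\sum_j2^{-jp}\min(1,2^jt)\leq Ct^p$. Hence any probability measure $\xi$ on $S^d$ satisfies
\[
\OT_p(\xi,\mu_{\eta,P_e})\geq c\sum_I2^{-jp}\Big|\int\chi_{jk}(\rho(x,\eta))\,d\xi(x)-\frac{c_0e_{jk}}{\sqrt{2^jn}}\Big|.
\]
Average over $e$ and apply the two-point bound to each coordinate, as in Assouad's lemma. For large $n$ this gives $R_p^\circ\geq c\sum_I2^{-jp}(2^jn)^{-1/2}\geq c\,a_p(n)$. Bounded $n$ is covered by the previous paragraph.

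Clearly $R_p\geq R_p^\circ$. If $p\geq1$, or if $m$ is bounded by a constant depending on $p$, the additional term is at most $Ca_p(n)$. In the remaining case Theorem \ref{thm:lower} applies.
\end{proof}

\begin{remark}
For $p<1$ and $d\geq n$ the risk is of order $n^{-p/2}$. So for $1/2<p<1$ the dimension-free parametric rate holds with a known axis and fails for every estimator with an unknown one.
\end{remark}

\begin{remark}
Given samples of size $n$ from $\mu,\nu\in\Sym$, the triangle inequality shows that $\OT_1(\tilde\mu_n,\tilde\nu_n)$ estimates $\OT_1(\mu,\nu)$ with expected error at most $C/\sqrt n$. The two unknown axes need not agree.
\end{remark}

\subsection{The Exact Constant in High Dimensions}

\begin{theorem}\label{thm:constant}
As $n\to\infty$, we have $\sqrt n\,R_1^\circ(n,d)\to\sqrt{\pi/2}$ uniformly in $d\geq2$. If in addition $d/n\to\infty$, then
\[
\sqrt n\,R_1(n,d)\to\kappa.
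\]
\end{theorem}

\begin{proof}
The quantity $\sqrt n\,\E|\mathrm{Bin}(n,t)/n-t|$ converges to $\sqrt{2t(1-t)/\pi}$ uniformly in $t\in[0,1]$. This follows from the central limit theorem away from the endpoints and from the variance bound near them. By \eqref{eq:known}, uniformly in $P$,
\begin{equation}\label{eq:J}
\sqrt n\,\E\,\OT_1(P_n,P)=J(P)+o(1),\qquad J(P)\leq\sqrt{\pi/2}.
\end{equation}
Conversely, for $P=(1-t)\delta_0+t\delta_\pi$ we have $\OT_1(\xi,\mu_{\eta,P})\geq|\int\rho(x,\eta)\,d\xi(x)-\pi t|$. The local asymptotic minimax theorem \cite[Theorem 8.11]{vdV} for the Bernoulli model at $t=1/2$ gives the lower bound $\frac\pi2\sqrt{2/\pi}$. This proves the first assertion.

For the second, Theorem \ref{thm:lower} leaves only the upper bound. Put $\varepsilon:=C_0\sqrt{n/d}\to0$. Call a representation
\[
X_i=\cos(r_i')\,\eta'+\sin(r_i')\,\omega_i',\qquad i=1,\dots,n,
\]
with $\eta'\in S^d$, $r_i'\in[0,\pi]$ and unit vectors $\omega_i'\perp\eta'$ \emph{admissible} if the Gram matrix $\Gamma'$ of the $\omega_i'$ satisfies $\|\Gamma'-I\|\leq\varepsilon$. By \cite[Theorem 5.58]{Ver}, the singular values of the matrix with columns $\omega_i$ lie within $C\sqrt{n/d}$ of one with probability at least $1-2e^{-cn}$. For a suitable $C_0$ the true representation $(\eta,r,\omega)$, with Gram matrix $\Gamma$, is then admissible. The complementary event contributes $o(n^{-1/2})$ to the risk of any estimator, so we work on this event.

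Fix $\delta\in(0,\pi/4)$. From the data choose an admissible representation, which can be done measurably by compactness. Let $P_n'$ be the empirical measure of the $r_i'$. Let $s_i$ be the point of $[\delta,\pi-\delta]$ nearest to $r_i'$, and let $Q$ be the empirical measure of the $s_i$. Our estimator is $\mu_{\hat\eta,P_n'}$, where
\[
\hat\eta:=Y/|Y|,\qquad Y:=\sum_iw_iX_i,\qquad w_i:=\cos s_i/\sin^2s_i,
\]
and $\hat\eta$ is arbitrary if $Y=0$. All terms $o(1)$ below are deterministic and depend only on $n,d,\delta$.

\emph{Step 1: the angles are recovered.} Let $u:=\cos r$ and $v:=\cos r'$ in $\R^n$, and let $S,S'$ be the diagonal matrices of the corresponding sines. Computing $X_i\cdot X_j$ in both representations shows that the off-diagonal part of $M:=uu^\top-vv^\top$ equals
\[
S'(\Gamma'-I)S'-S(\Gamma-I)S.
\]
Its norm is at most $2\varepsilon$. The matrix $M$ has at most one positive and at most one negative eigenvalue. By Weyl's inequality, $|M_{ii}|\leq2\varepsilon$ for all $i$ in a set $G$ that omits at most two indices. Restricting to $G$, we obtain
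\[
\tfrac12|u_G-v_G|\,|u_G+v_G|\leq\|u_Gu_G^\top-v_Gv_G^\top\|\leq4\varepsilon.
\]
Replacing $(\eta,r)$ by $(-\eta,\pi-r)$ and reflecting $P$ changes none of $\mu$, $J(P)$ and $\OT_1(P_n,P)$. We may therefore assume $u_G\cdot v_G\geq0$, which implies $|u_G|+|v_G|\leq\sqrt2\,|u_G+v_G|$. Now \eqref{eq:arccos} gives $|r_G-r_G'|\leq C\sqrt\varepsilon$, and hence
\begin{equation}\label{eq:angles}
\OT_1(P_n',P_n)\leq C\sqrt{\varepsilon/n}+2\pi/n=o(n^{-1/2}).
\end{equation}

\emph{Step 2: the error of the axis.} Let $\theta:=\rho(\hat\eta,\eta)$. We claim that
\begin{equation}\label{eq:axis}
\sqrt n\,\theta\,A(P_n')\leq\frac1{\cos\delta}\,\frac{A(Q)}{\sqrt{B(Q)}}+o(1).
\end{equation}
If $|v_G|\leq\varepsilon^{1/4}$, then $\sqrt n\,A(P_n')\leq\varepsilon^{1/4}+2/\sqrt n$ and the claim holds.

Suppose that $|v_G|>\varepsilon^{1/4}$. For $i\notin G$, the $i$-th row of the off-diagonal part of $M$ gives $|u_iu_G-v_iv_G|\leq2\varepsilon$. Consequently,
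\[
|u_i-v_i|\,|v_G|\leq2\varepsilon+|u_G-v_G|\leq C\sqrt\varepsilon.
\]
So $|u_i-v_i|\leq C\varepsilon^{1/4}$ for the omitted indices, and by \eqref{eq:arccos} the full vectors satisfy $|r-r'|=o(1)$. Put $\beta:=\sqrt{nB(Q)}>0$. By the choice of the $s_i$,
\[
|w|\leq\beta/\sin\delta,\qquad w\cdot v\geq\beta^2,\qquad|S'w|\leq\beta.
\]
It follows that
\[
Y\cdot\eta=w\cdot u\geq\beta(\beta-o(1)),\qquad|Y-(Y\cdot\eta)\eta|\leq\sqrt{1+\varepsilon}\,|Sw|\leq\beta(1+o(1)).
\]
If $\beta>1/\pi$, this gives $\theta\leq\tan\theta\leq(1+o(1))/\beta$. If $\beta\leq1/\pi$, then $\theta\leq\pi\leq1/\beta$. Since $A(P_n')\leq A(Q)/\cos\delta$ and $A(Q)\leq\sqrt{B(Q)}$, the claim follows.

\emph{Step 3: conclusion.} Let $(\eta,b)$ be an orthonormal basis of a plane containing $\eta$ and $\hat\eta$. The rotation of this plane that takes $\eta$ to $\hat\eta$ moves a point $x$ by at most $\theta(|x\cdot\eta|+|x\cdot b|)$. Hence
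\[
\OT_1(\mu_{\hat\eta,P_n'},\mu_{\eta,P_n'})\leq\theta\big(A(P_n')+d^{-1/2}\big)=\theta A(P_n')+o(n^{-1/2}).
\]
The measure $Q$ has finite support in $(0,\pi)$, so $A(Q)/\sqrt{B(Q)}\leq\min(1,\kappa-J(Q))$. By the Cauchy--Schwarz inequality and \eqref{eq:angles},
\[
|J(Q)-J(P)|\leq\sqrt{\tfrac2\pi}\int_0^\pi\sqrt{|F_Q-F_P|}\,dt\leq\sqrt{2\delta+2\OT_1(P_n,P)}+o(1).
\]
Together with \eqref{eq:angles} and \eqref{eq:axis}, these bounds yield
\begin{align*}
\sqrt n\,\OT_1(\mu_{\hat\eta,P_n'},\mu)\leq{}&\kappa-J(P)+\sqrt n\,\OT_1(P_n,P)\\
&+\sqrt{2\delta+2\OT_1(P_n,P)}+\frac1{\cos\delta}-1+o(1).
\end{align*}
Since $J(P)\leq\kappa$, the right side is nonnegative on the whole sample space. Taking expectations and using \eqref{eq:J}, we find $\limsup\sqrt n\,R_1(n,d)\leq\kappa+\sqrt{2\delta}+1/\cos\delta-1$. Now let $\delta\to0$.
\end{proof}

\section{Discussion and Outlook}\label{sec:discussion}

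The assumption-free rate $n^{-1/2}$ of circular OT extends to all rotationally symmetric measures on all spheres, with one universal constant and without knowledge of the axis. This extension has two limits. It fails, uniformly in the dimension, for every power $p<1$ of the geodesic distance. It also fails at the level of constants: by \eqref{eq:constant}, in every sufficiently large fixed dimension the scaled minimax risk is eventually above $1.339$, compared with the limit $\sqrt{\pi/2}$ for a known axis. Asymptotically, this amounts to at least $14\%$ more observations for the same worst-case accuracy.

Several questions remain. We have shown that $\kappa$ is attained only when $d/n\to\infty$. We do not know whether it is the limit whenever $n,d\to\infty$, nor whether there is a gap to $\sqrt{\pi/2}$ on the ordinary sphere $S^2$. Our results concern the risk, and we have not derived a limit law for the estimator \eqref{eq:estimator} at a fixed measure, which would be needed to calibrate an asymptotically exact test. Finally, we make no claim that either estimator can be computed efficiently. The statistical query lower bounds of \cite{NWR} for the spiked transport model suggest that this may be difficult in high dimensions.

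\begin{thebibliography}{99}
\bibitem{AKT} M. Ajtai, J. Koml\'os and G. Tusn\'ady. On optimal matchings. \emph{Combinatorica} 4 (1984), 259--264.
\bibitem{OM} A. Bj\"orner, M. Las Vergnas, B. Sturmfels, N. White and G. M. Ziegler. \emph{Oriented Matroids}, 2nd ed. Cambridge University Press, 1999.
\bibitem{Boe} M. T. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666.
\bibitem{Chen} Z. Chen, M. A. Katsoulakis, L. Rey-Bellet and W. Zhu. Sample complexity of probability divergences under group symmetry. arXiv:2302.01915.
\bibitem{Dau} I. Daubechies. \emph{Ten Lectures on Wavelets}. SIAM, 1992.
\bibitem{Dudley} R. M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.} 40 (1969), 40--50.
\bibitem{HKM} S. Hundrieser, M. Klatt and A. Munk. The statistics of circular optimal transport. arXiv:2103.15426.
\bibitem{MS} S. Mahalanabis and D. \v{S}tefankovi\v{c}. Density estimation in linear time. \emph{Proceedings of COLT}, 2008.
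\bibitem{MEA} K. V. Mardia and S. A. M. El-Atoum. Bayesian inference for the von Mises--Fisher distribution. \emph{Biometrika} 63 (1976), 203--206.
\bibitem{MardiaJupp} K. V. Mardia and P. E. Jupp. \emph{Directional Statistics}. Wiley, 2000.
\bibitem{NWB} J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.} 50 (2022), 1519--1540.
\bibitem{NWR} J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. arXiv:1909.07513.
\bibitem{PR} R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris S\'er. I Math.} 316 (1993), 573--577.
\bibitem{TJ} B. Tahmasebi and S. Jegelka. Sample complexity bounds for estimating probability divergences under invariances. arXiv:2311.02868.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
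\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{Ver} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012, 210--268.
\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{Yat} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13 (1985), 768--774.
\end{thebibliography}

\end{document}
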